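# RankView: Near-Optimal Differentially Private Views of High-Dimensional Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an efficient private algorithm come to the best block partition of a high-dimensional count tensor? Kato et al. formulated private view construction as the minimization, over all partitions into blocks, of the aggregation error plus $1/\epsilon$ per block. They gave a heuristic, HDPView, without an approximation guarantee.

We give a pure $\epsilon$-differentially private algorithm that competes with every partition, in every dimension, in expected polynomial time. For all $k$, its $\ell_1$ error is at most $1+\gamma$ times that of the best $k$-block view, plus $k/(\gamma^2\epsilon)$ times a polylogarithmic factor. The number of attributes enters this bound only through logarithms. The output is a short list of overlapping blocks, together with an error certificate valid for all counting queries.

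The analysis rests on a structure theorem: in any partition into $k$ blocks, every block can be reached from the whole domain through other blocks, changing at most $2\log_2 k$ sides per step. We also show that recursive bisection can lose a polynomial factor, and that every private mechanism loses a logarithmic one.

## 1 Introduction

A private materialized view lets an analyst ask any number of counting queries about a sensitive table while spending the privacy budget once. Kato et al. [1] ask that such a view have four properties:

- It does not depend on a workload.
- It comes with error bounds.
- Its noise stays small in high dimensions.
- It is compact.

They split the count tensor into blocks and publish one noisy sum per block. This leads them to the objective
$$\operatorname{cost}(\pi)=\mathrm{AE}(\pi)+|\pi|/\epsilon, \tag{1}$$
where the aggregation error $\mathrm{AE}(\pi)$ is the $\ell_1$ error of replacing each count by its block average.

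There are three obstacles to approximating (1).

1. With $d$ attributes, the tensor and the set of blocks have size exponential in $d$.
2. Partitions obtained by recursive cuts can be polynomially worse than general partitions.
3. A block takes $\Omega(d)$ bits to name, and selecting one under pure privacy costs $\Omega(d/\epsilon)$. The objective allows only $1/\epsilon$ per block.

**Our proposal.** RankView has two main steps. *Random locate* finds public anchor cells close to the populated blocks of an unknown optimal partition. Its privacy cost is small because blocks that fill the domain must share most of their sides with other blocks. *Random cover* then fits the data with blocks near the anchors. It performs superpolynomially many tests implicitly and pays only a polylogarithmic privacy overhead for all of them.

**Contributions.** The main result, Theorem 1, is a polynomial-time private algorithm whose error plus size penalty is within a polylogarithmic factor of the optimum of (1). The factor on the aggregation error is only $1+\gamma$. We know of no earlier polynomial-time polylogarithmic guarantee in unbounded dimension, even without privacy.

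Two ingredients may be useful elsewhere: the structure theorem (Theorem 2), and a way to make a covering algorithm purely private using noise that is almost never drawn (Lemma 3). Theorems 3 and 4 show that the best possible ratio is logarithmic when running time is ignored.

**Preview of result.** In the table, $n$ bounds the number of records, $\Omega$ is the domain, and $M$ is the *sum* of the attribute domain sizes. $\mathrm{OPT}_k$ is the least $\ell_1$ error of a $k$-block view. Note that $\log_2|\Omega|\ge d$.

| Method | Private | Guarantee | Time |
|---|---|---|---|
| Recursive cuts [1, 3] | yes | ratio can be $n^{\Omega(1)}$ (Proposition 1) | fast in practice |
| Exponential mechanism, blocks named separately | yes | additive loss $O(k\log\lvert\Omega\rvert/\epsilon)$ | exponential |
| Greedy splitting [8] | no | constant factor, $k\log^{O(d)}n$ blocks | exponential in $d$ |
| **Theorem 1** | yes | $(1+\gamma)\mathrm{OPT}_k+k\,\mathrm{polylog}/(\gamma^2\epsilon)$ | **polynomial** |
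| Theorem 4 | yes | additive loss $O(k\log(Mk)/\epsilon)$ | exponential |

## 2 Related Works

**Private partitioning.** DAWA [2] optimizes an objective of the form (1) over intervals in one dimension, and [4] privately learns one-dimensional histograms. PrivTree [3] and HDPView [1] handle several attributes by recursive cuts. Purely private sparse histograms [5] are efficient in any dimension, but their error bound is of order $\log|\Omega|/\epsilon$ for each nonzero cell.

**Non-private histograms.** Several optimal partitioning problems are NP-hard already in the plane [6]. Thaper et al. [7] compete with partitions by using overlapping rectangles, a relaxation we also adopt. They search over all rectangles, which takes time exponential in $d$. The algorithm of Diakonikolas, Li and Schmidt [8] is nearly linear for fixed $d$, with output size exponential in $d$.

**Structure of partitions.** Tarsi's lemma [10] and the splitting theorem of Lovitz and Petrov [11] bound the number of coordinates involved in a minimal cover or a minimal tensor dependency. Logarithmic bounds related in spirit to Theorem 2 occur in rank concentration [12] and in the identifiability of mixtures of subcubes [13]. Earlier enumeration results concern all subcube partitions [14] and partitions by recursive cuts [15].

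**Techniques we build on.** Random locate uses coordinate sampling [16], hashing for private clustering [17], and the comparison between bucket counts and spanning tree length [18]. Random cover uses exponential prices, as in fractional covering [19].

Charging a record only for the accepted sets that contain it is due to Gupta et al. [20], under approximate privacy. Ghazi et al. [21] obtain pure privacy by subsampling. That does not apply directly here, because our objective would treat a discarded record as an error of the block containing it. Implicit sampling over many low-scoring candidates also appears in [22].

## 3 Preliminaries

### 3.1 Notation

The domain is $\Omega=[N_1]\times\dots\times[N_d]$, where every $N_j\ge2$, and $M=\sum_jN_j$. Elements of $\Omega$ are *cells*. A database is a count tensor $X:\Omega\to\mathbb Z_{\ge0}$ with $\|X\|_1\le n$, where $n\ge1$ is public.

A *block* is a product $B=B_1\times\dots\times B_d$ of nonempty intervals, called its *sides*. For two cells, or two blocks, $\operatorname{dist}$ is the number of attributes on which they differ.

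Fix $\epsilon\in(0,1]$ and $\gamma,\beta\in(0,1/2]$, and put
$$\Lambda=\left\lceil\ln\frac{Mn}{\epsilon\gamma\beta}\right\rceil .$$
All implicit constants are absolute. Real arithmetic, elementary functions and sampling a uniform real have unit cost.

### 3.2 Differential Privacy

Databases are neighbors if $\|X-X'\|_1=1$. A mechanism is $\epsilon$-DP if the probability of any event changes by a factor of at most $e^\epsilon$ between neighbors. We use the following standard facts [23, 24].

- Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to a vector of $\ell_1$ sensitivity $\Delta$ is $\epsilon$-DP.
- Let a loss have sensitivity $\Delta$, and let $\mu$ be a public weight. Sampling $y$ with probability proportional to $\mu(y)e^{-\epsilon\,\mathrm{loss}(y)/(2\Delta)}$ is $\epsilon$-DP.
- Budgets add under adaptive composition. Mechanisms applied to disjoint, publicly specified parts of the domain share one budget.

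## 4 Problem Formulation

### 4.1 Segmentation as a Benchmark

For a partition $\pi$ of $\Omega$ into blocks, define
$$\mathrm{AE}(\pi)=\sum_{B\in\pi}\sum_{x\in B}\Big|X(x)-\frac1{|B|}\sum_{x'\in B}X(x')\Big| .$$
Let $\mathrm{OPT}_k$ be the minimum of $\|X-h\|_1$ over functions $h$ that are constant on each block of some partition with at most $k$ blocks. Then $\mathrm{OPT}_{|\pi|}\le\mathrm{AE}(\pi)$.

An optimal constant on a block $B$ is the median $v_B$, defined as the largest integer $v\ge0$ such that more than half of the cells of $B$ have count at least $v$. Call $B$ *occupied* if $v_B\ge1$. An occupied block has fewer than $2n$ cells. It therefore has at most
$$\ell_0=\log_2(2n)$$
sides that are not singletons.

### 4.2 View Definition

A *rank view* of size $m$ consists of pairs $(B^1,v^1),\dots,(B^m,v^m)$ of blocks and positive integers, and a rank $s\ge1$. Its value $g(x)$ is the $s$-th largest of the numbers $v^i$ with $x\in B^i$, counted with multiplicity. If fewer than $s$ blocks contain $x$, then $g(x)=0$.

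Our blocks have fewer than $2n$ cells each. The view can therefore be expanded into a synthetic database in time polynomial in $m$, $n$ and $d$.

**Theorem 1.** *There is an $\epsilon$-DP algorithm, with expected running time polynomial in $n,M,1/\epsilon,1/\gamma,1/\beta$, that outputs a rank view $g$ of some size $m$ and a number $E$. For every $X$, with probability at least $1-\beta$,*
$$\|X-g\|_1\le E\qquad\text{and}\qquad E+\frac m\epsilon\le\min_{k\ge1}\left\{(1+\gamma)\,\mathrm{OPT}_k+O\!\left(\frac{k\Lambda^7}{\gamma^2\epsilon}\right)\right\}.$$

In particular, $\gamma=1/2$ gives $E+m/\epsilon=O(\Lambda^7)\min_\pi\operatorname{cost}(\pi)$. The published number $E$ bounds the errors of all counting queries simultaneously. Unlike the error bound in [1], it involves no assumption on how counts are scattered inside blocks.

### 4.3 Structure of a Partition

**Theorem 2.** *Let $\pi$ be a partition of $\Omega$ into $k$ blocks. There is a spanning tree on $\pi\cup\{\Omega\}$ in which adjacent blocks differ in at most $2\log_2k$ sides.*

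The proof works over $\mathbb F_2$. For a tuple $a=(a_1,\dots,a_d)$ of nonzero vectors $a_j\in\mathbb F_2^{N_j}$, write $\otimes a=a_1\otimes\dots\otimes a_d$. The distance between two tuples is the number of positions where they differ.

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be finite families of such tuples, with repetitions allowed. If $\sum_{a\in\mathcal A}\otimes a=\sum_{b\in\mathcal B}\otimes b\ne0$, then*
$$\sum_{a\in\mathcal A}\sum_{b\in\mathcal B}2^{-\operatorname{dist}(a,b)}\ge1 .$$

*Proof.* We use induction on $d$. For $d=0$ the claim says that both families are nonempty, which holds.

Let $f$ be the common sum. Choose a uniformly random linear functional $\chi$ on $\mathbb F_2^{N_d}$, and let $\chi(f)$ be the contraction of $f$ in its last factor. The map $\chi\mapsto\chi(f)$ is linear and nonzero, so $\chi(f)\ne0$ with probability at least $1/2$. Condition on this event.

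Say that $a$ survives if $\chi(a_d)=1$. After deleting their last entries, the survivors of each family sum to $\chi(f)$. Write $\operatorname{dist}'$ for the distance on the first $d-1$ positions. By induction,
$$\sum_{a,b\text{ surviving}}2^{-\operatorname{dist}'(a,b)}\ge1 .$$

Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So if $a_d\ne b_d$, both tuples survive with probability $1/4$ before conditioning, and with probability at most $1/2$ after it. Each pair thus contributes at most $2^{-\operatorname{dist}(a,b)}$ in expectation. Taking expectations proves the lemma. ∎

*Proof of Theorem 2.* Assume $k\ge2$. The indicator of a block is the tensor product of the indicators of its sides. The indicators of the $k+1$ members of $\pi\cup\{\Omega\}$ sum to zero modulo 2.

Split these members into nonempty families $\mathcal A\ni\Omega$ and $\mathcal B$. Their sums are equal. They are nonzero because the blocks in $\mathcal B$ are disjoint. Since $|\mathcal A||\mathcal B|\le k^2$, Lemma 1 gives a pair across the split at distance at most $2\log_2k$. Hence the graph of pairs at distance at most $2\log_2k$ is connected. ∎

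## 5 Proposed Algorithm

### 5.1 Overview

**Algorithm 1 (RankView).**

1. Run random locate to obtain a list $Z$ of anchor cells.
2. Run random cover on the small blocks near $Z$. It returns pairs $(B^i,v^i)$, which define views $g_1,\dots,g_t$ of ranks $1,\dots,t$. The number $t$ is fixed in Section 5.3.
3. For each $s\in[t]$, compute
$$E_s=\|X-g_s\|_1+\mathrm{Lap}(t/\epsilon)+(t/\epsilon)\ln(t/\beta).$$
Output the view with the least $E_s$, and that value as $E$.

We give each step budget $\epsilon$ and failure probability $\beta$, and we prove a factor $1+3\gamma$. Dividing the three parameters by 3 then gives Theorem 1.

### 5.2 Random Locate

Let $C$ be a sufficiently large integer constant, and put $K=\lceil e^{C\Lambda}\rceil$.

The subroutine $\mathrm{Center}(Y,Z',\epsilon')$ takes a multiset $Y$ of records and a nonempty public list $Z'$ of at most $K$ cells. Let $f_j(u)$ be the number of records of $Y$ whose $j$-th value is $u$. Define
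$$\mathrm{loss}(y)=\max_j\Big(\max_uf_j(u)-f_j(y_j)\Big),\qquad \mu(y)=\sum_{z\in Z'}M^{-\operatorname{dist}(y,z)} .$$
The subroutine returns $y\in\Omega$ with probability proportional to $\mu(y)e^{-\epsilon'\mathrm{loss}(y)/2}$.

**Lemma 2.** *Center is $\epsilon'$-DP and runs in polynomial time. Suppose that $Y$ has diameter at most $r$, that some record of $Y$ is within $8r$ of $Z'$, and that*
$$|Y|\ge W(r):=\frac4{\epsilon'}\big(10r\ln M+\ln(eK)+C\Lambda\big).$$
*Then, with probability at least $1-e^{-C\Lambda}$, the output is within $4r$ of every record of $Y$.*

*Proof.* The loss has sensitivity 1, which gives privacy.

For the running time, write $e^{-\epsilon'\mathrm{loss}(y)/2}$ as a nonnegative combination of the indicators $\mathbf 1[\mathrm{loss}(y)\le u]$ for $u=0,\dots,|Y|$. Each indicator factors over the attributes, and so does $M^{-\operatorname{dist}(y,z)}$. The output distribution is therefore an explicit mixture of at most $K(n+1)$ product distributions.

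For accuracy, every $x\in Y$ satisfies
$$\sum_j\big(|Y|-f_j(x_j)\big)=\sum_{x'\in Y}\operatorname{dist}(x,x')\le r|Y| . \tag{2}$$
Let $y^*$ take a most frequent value in each attribute, so that its loss is zero. If $x_j\ne y^*_j$, then $f_j(x_j)\le|Y|/2$. By (2), $y^*$ is within $2r$ of every record, and so $\mu(y^*)\ge M^{-10r}$.

The total weight is at most $K\prod_j(1+N_j/M)\le eK$. Therefore
$$\Pr\big[\mathrm{loss}(y)>|Y|/2\big]\le eKM^{10r}e^{-\epsilon'|Y|/4}\le e^{-C\Lambda}.$$

Suppose $\mathrm{loss}(y)\le|Y|/2$, and let $x\in Y$. If $x_j\ne y_j$, then $f_j(x_j)-f_j(y_j)\le|Y|/2$ and $f_j(x_j)+f_j(y_j)\le|Y|$. Hence $f_j(x_j)\le3|Y|/4$, and (2) gives $\operatorname{dist}(x,y)\le4r$. ∎

Random locate applies this subroutine at decreasing distance scales. Put
$$\rho=64C\Lambda\ell_0=O(\Lambda^2).$$
If $d<16\ell_0$, it returns one fixed cell, which is within $\rho$ of all cells. Otherwise, define
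$$q_\ell=2^\ell/d,\qquad r_\ell=C\Lambda/q_\ell ,$$
and let $L\ge1$ be the largest integer with $q_L\le1/(8\ell_0)$. Then $L=O(\Lambda)$, $r_0\ge d$ and $4r_L\le\rho$. Set $\epsilon'=\epsilon/(C\Lambda L)$.

A *run* starts from a list $Z_0$ consisting of one fixed cell. For $\ell=1,\dots,L$, it does the following.

1. Put each attribute into a set $J_\ell$ independently with probability $q_\ell$.
2. Send each record to one of $K$ bins by hashing its projection on $J_\ell$. Use a fresh hash function with collision probability at most $1/K$.
3. Apply $\mathrm{Center}(\cdot,Z_{\ell-1},\epsilon')$ to every bin, including the empty ones. Let $Z_\ell$ be the list of the $K$ outputs.

Random locate performs $C\Lambda$ independent runs and returns the concatenation $Z$ of their final lists.

### 5.3 Random Cover

Call the elements of $\Omega\times[n]$ *items*, and represent the database by
$$H=\{(x,i):1\le i\le X(x)\}.$$
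Neighboring databases differ in exactly one item. For tensors with values in $\{0,\dots,n\}$, the $\ell_1$ distance equals the size of the symmetric difference of their item sets. An item outside $H$ is a *hole*.

A *candidate* is a set $R=B\times[v]$, where $v\in[n]$, $|B|<2n$, and $B$ contains a cell within $\rho$ of $Z$. To specify $B$, give an anchor, at most $\rho$ changed values, and at most $\ell_0$ non-singleton sides. So there are $e^{O(\Lambda^3)}$ candidates, and together they contain $e^{O(\Lambda^3)}$ items.

**Parameters.** Put
$$t_0=\lceil\gamma^{-1}\ln(4n/\gamma)\rceil,\qquad t=\lceil t_0/\gamma\rceil,\qquad T=t+t_0,\qquad \varphi(i)=\min\{1,e^{\gamma i}\}.$$
The procedure tests every candidate $t$ times in each of $T$ phases.

Let $I=e^{O(\Lambda^3)}$ be an explicit integer bounding $n$, $M$, $|Z|$, the number of tests, and the number of items in candidates. A direct implementation of steps 2 and 3 of Algorithm 1 takes time $O(I^{c_0})$ for an absolute constant $c_0$. Set
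$$\eta=\frac{\beta}{3I^{c_0+1}},\qquad \kappa=\frac\epsilon9,\qquad \zeta=\left\lceil\frac{t+\ln(2/(\eta\kappa^2))}{\kappa}\right\rceil+2,\qquad a=\frac1{2\zeta},\qquad \lambda=\frac{\ln(1/\eta)}a .$$
Since $t=O(\Lambda/\gamma^2)$ and $\ln(1/\eta)=O(\Lambda^3)$, these choices satisfy
$$2at\le\kappa,\qquad \frac t\epsilon\le\lambda=O\!\left(\frac{\Lambda^6}{\gamma^2\epsilon}\right). \tag{3}$$

**Noise.** Each item $y$ in a candidate receives independent noise $\xi(y)$. With probability $1-\eta$, set $\xi(y)=0$. Otherwise, draw $\xi(y)$ from the geometric distribution with masses $(1-e^{-\kappa})e^{-\kappa i}$ for $i\ge0$. Put
$$w(y)=\mathbf 1[y\notin H]+\xi(y).$$

**Procedure.** Every item has a counter $c(y)$, initially zero, and is *active* while $c(y)<t$. In phase $\tau$, an active item has price
$$p(y)=\varphi(\tau-t_0-c(y)).$$
Prices rise from phase to phase and fall when an item is covered.

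In each phase $\tau=1,\dots,T$, go through the candidates in lexicographic order and test each one $t$ times in succession. A test of $R=B\times[v]$ computes
$$\mathrm{score}(R)=\sum_{y\in R\text{ active}}\big(p(y)-(1+p(y))\,w(y)\big).$$
Without noise, an active item of $H$ contributes its price and an active hole contributes $-1$.

The test draws a fresh uniform $V\in[0,1]$ and *accepts* if
$$V<\sigma\big(a(\mathrm{score}(R)-2\lambda)\big),\qquad\text{where }\sigma(x)=\frac{e^x}{1+e^x}.$$
On acceptance, it appends $(B,v)$ to the output and increments the counters of the active items of $R$.

At the end, the item set of the rank-$s$ view $g_s$ is $\{y:c(y)\ge s\}$ for each $s\in[t]$.

### 5.4 Privacy Accounting

At each level of random locate, the bins are disjoint and are defined independently of the data. There are $C\Lambda L$ levels in all, so this step is $\epsilon$-DP. Step 3 of Algorithm 1 is the Laplace mechanism for a vector of sensitivity at most $t$. It remains to treat random cover.

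An item influences at most $t$ accepted tests, but it may influence a huge number of rejected ones. The proof shows that whenever those rejections reveal much about the item, the rare geometric noise already explains them.

**Lemma 3.** *For every fixed $Z$, the sequence of decisions of random cover is $\epsilon$-DP.*

*Proof.* Let two neighboring databases differ in the item $y$. We may assume that $y$ lies in a candidate. Fix the noise of all other items, and fix a sequence of decisions. This sequence determines all counters and prices at all times.

Let $P(u)$ be the probability of the sequence when $w(y)=u$, for real $u\ge0$. Averaging over $\xi(y)$, its probabilities under the two databases are $Q(0)$ and $Q(1)$, where
$$Q(u)=(1-\eta)P(u)+\eta S(u),\qquad S(u)=(1-e^{-\kappa})\sum_{i\ge0}e^{-\kappa i}P(u+i).$$
Shifting the index shows that $S(1)\le e^\kappa S(0)$.

A test depends on $u$ only if it contains $y$ while $y$ is active. Such a test accepts with probability $\sigma(b_i-a_iu)$, where $b_i$ is fixed and $a\le a_i\le2a$. Up to a constant factor, $P=AG$, where $A$ is the product of the probabilities of these acceptances and $G$ is the product for these rejections.

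The product $A$ has at most $t$ factors, so (3) gives $-\kappa\le(\ln A)'\le0$. For the rejections,
$$\theta(u):=(\ln G)'(u)=\sum_{i\text{ rejected}}a_i\,\sigma(b_i-a_iu)$$
is nonnegative and nonincreasing. Since $\sigma(x-x')\ge e^{-x'}\sigma(x)$ for $x'\ge0$, we also have
$$\theta(u)\ge e^{-2au}\,\theta(0). \tag{4}$$

In particular $(\ln P)'\ge-\kappa$ everywhere, and so $Q(1)\ge e^{-\kappa}Q(0)$. For the other direction, we distinguish two cases.

*Case 1: $\theta(0)\le9\kappa$.* Then $P(1)\le e^{9\kappa}P(0)$, and hence $Q(1)\le e^{9\kappa}Q(0)$.

*Case 2: $\theta(0)>9\kappa$.* Since $2a\zeta=1$, inequality (4) gives $\theta>3\kappa$ on $[0,\zeta]$. So $(\ln P)'\ge2\kappa$ there, and $P(\zeta)\ge e^{2\kappa(\zeta-1)}P(1)$. Keeping only the term $i=\zeta$ of $S(0)$,
$$Q(0)\ge\eta(1-e^{-\kappa})e^{-\kappa\zeta}P(\zeta)\ge\frac{\eta\kappa}2e^{\kappa(\zeta-2)}P(1)\ge\frac{P(1)}\kappa ,$$
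by the choice of $\zeta$. Therefore
$$Q(1)\le P(1)+\eta S(1)\le(\kappa+e^\kappa)Q(0)\le e^{2\kappa}Q(0).$$

Since $9\kappa=\epsilon$, averaging over the noise of the other items completes the proof. ∎

### 5.5 Error Analysis

Fix $k$, and fix a partition $\pi$ attaining $\mathrm{OPT}_k$ with the median values $v_B$. Neither is known to the algorithm. An occupied block of $\pi$ is *missed* if none of its cells is within $\rho$ of $Z$.

**Lemma 4.** *With probability at least $1-\beta$, the missed blocks contain $O(k\Lambda^7/\epsilon)$ records in total.*

*Proof.* We may assume that $k\le n$, that $d\ge16\ell_0$, and that some block is occupied, since the claim is otherwise trivial.

*Few bins are relevant.* The tree of Theorem 2 has total length at most $2k\log_2k$. An occupied block differs from $\Omega$ in at least $d-\ell_0$ sides. Hence
$$d\le\ell_0+2k\log_2k=O(k\Lambda).$$

In one run, let $\nu_\ell$ be the number of distinct projections of blocks of $\pi$ on $J_\ell$. It is at most one more than the number of tree edges whose endpoints differ on $J_\ell$. Using $1\le q_\ell d$, we get
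$$\mathbb E\nu_\ell\le1+2q_\ell k\log_2k=O(q_\ell k\Lambda).$$
On the other hand, $W(r_\ell)=O(\Lambda^4/(q_\ell\epsilon))$. The sampling rate cancels in the product, so
$$D:=\sum_{\ell=1}^L\nu_\ell W(r_\ell)\qquad\text{satisfies}\qquad\mathbb ED=O(k\Lambda^6/\epsilon).$$

*One run.* An occupied block is *intact* if no $J_\ell$ contains one of its non-singleton attributes. This fails with probability at most $\ell_0\sum_\ell q_\ell\le1/4$.

At each level, all records of an intact block go to the same bin. Call an intact block *lost* if, at some level $\ell$, this bin has fewer than $W(r_\ell)$ records. At level $\ell$ the intact blocks use at most $\nu_\ell$ bins. So the lost blocks contain at most $D$ records.

Two records at distance greater than $r_\ell$ share a bin at level $\ell$ with probability at most
$$e^{-q_\ell r_\ell}+1/K\le2e^{-C\Lambda}.$$
For large $C$, a union bound shows that both of the following hold in all runs, with probability at least $1-\beta/2$:

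- Every bin at level $\ell$ has diameter at most $r_\ell$.
- Every call to Center that meets the hypotheses of Lemma 2 also meets its conclusion. There are at most $n$ such calls per level.

Assume these events, and consider a block that is intact and not lost. We claim that its records are within $4r_\ell$ of $Z_\ell$ for all $\ell$. This holds for $\ell=0$ because $r_0\ge d$. Lemma 2 gives the induction step because $4r_{\ell-1}=8r_\ell$. Since $4r_L\le\rho$, the block is not missed.

*All runs.* Call a run *cheap* if $D\le4\mathbb ED$. For a given occupied block, a run is cheap and leaves the block intact with probability at least $1/2$. So every occupied block has such a run, except with probability at most $n2^{-C\Lambda}\le\beta/2$.

Every missed block is then lost in some cheap run. The missed blocks therefore contain at most $4C\Lambda\,\mathbb ED=O(k\Lambda^7/\epsilon)$ records. ∎

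Let $h^*$ equal $v_B$ on the occupied blocks that are not missed, and zero elsewhere. On the event of Lemma 4,
$$\|X-h^*\|_1\le\mathrm{OPT}_k+O(k\Lambda^7/\epsilon). \tag{5}$$
The item set $H^*$ of $h^*$ is a disjoint union of at most $k$ candidates.

Call an execution of random cover *regular* if no geometric variable is drawn and every $V$ lies in $[\eta,1-\eta]$. This fails with probability at most $3\eta I\le\beta$. We have $\sigma(x)\le e^x$, $1-\sigma(x)\le e^{-x}$ and $a\lambda=\ln(1/\eta)$. So in a regular execution,
$$\text{acceptance implies }\mathrm{score}>\lambda,\qquad\text{rejection implies }\mathrm{score}\le3\lambda . \tag{6}$$

**Lemma 5.** *A regular execution with $m$ acceptances satisfies*
$$\frac{\lambda m}t+\frac1t\sum_{s=1}^t\|X-g_s\|_1\le(1+3\gamma)\big(\|X-h^*\|_1+3k\lambda\big)+1 .$$

*Proof.* Whenever the counter of $y\in H$ is incremented, let $y$ pay its current price. Write $\mathrm{paid}(y)$ for its total payment. Summing (6) over the accepted tests gives
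$$\lambda m+\sum_{y\notin H}c(y)\le\sum_{y\in H}\mathrm{paid}(y). \tag{7}$$

A hole $y$ is wrongly included in $c(y)$ of the $t$ views. An item $y\in H$ is wrongly omitted from $t-c(y)$ of them. Put $\psi(y)=\mathrm{paid}(y)+t-c(y)$. Then
$$\lambda m+\sum_{s=1}^t\|X-g_s\|_1\le\sum_{y\in H}\psi(y). \tag{8}$$
Prices are at most 1, so $\psi(y)\le t$. We use this bound for $y\in H\setminus H^*$.

For the other items, let $p_\tau(y)$ be the price of $y$ at the end of phase $\tau$, or zero if $y$ is inactive by then. Consider any candidate $R$ in phase $\tau$.

- If all $t$ of its tests accept, none of its items stays active.
- If one rejects, then by (6) the active items of $R\cap H$ have total price at most $|R\setminus H|+3\lambda$ at that moment. This total cannot increase during the rest of the phase.

Summing over the candidates that make up $H^*$ gives
$$\sum_{y\in H\cap H^*}p_\tau(y)\le|H^*\setminus H|+3k\lambda . \tag{9}$$

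Let $\Phi(i)=\sum_{i'\le i}\varphi(i')$, where the sum is over integers. Then $\Phi(i)\ge\max\{i,0\}$. For $y\in H$, follow the potential $\Phi(\tau-t_0-c(y))$ until $y$ becomes inactive or the procedure ends.

- Its initial value is $\Phi(1-t_0)=e^{\gamma(1-t_0)}/(1-e^{-\gamma})\le1/n$.
- Each payment lowers it by exactly the amount paid.
- Passing from phase $\tau$ to phase $\tau+1$ raises it by at most $e^\gamma p_\tau(y)$, because $\varphi(i+1)\le e^\gamma\varphi(i)$.
- Its final value is at least $t-c(y)$. This is trivial if $y$ is inactive, and otherwise follows from $T-t_0=t$.

Hence $\psi(y)\le1/n+e^\gamma\sum_{\tau<T}p_\tau(y)$. With (9), this gives
$$\sum_{y\in H}\psi(y)\le t\,|H\setminus H^*|+1+e^\gamma T\big(|H^*\setminus H|+3k\lambda\big).$$
Insert this in (8) and divide by $t$. The lemma follows because $e^\gamma T/t\le e^\gamma(1+\gamma)\le1+3\gamma$ for $\gamma\le1/2$. ∎

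### 5.6 Running Time

Only blocks that are mostly populated can be accepted in a regular execution. There are few such blocks in any dimension.

**Lemma 6.** *Let $S\subseteq\Omega$ have at most $2n$ cells. At most $(2n)^5$ blocks $B$ satisfy $|B|<2n$ and $|B\cap S|>|B|/2$, and they can be listed in polynomial time.*

*Proof.* Shifting every side of $B$ cyclically by one permutes the cells of $B$. Since $S$ contains more than half of them, some cell $x$ and its shift both lie in $S$. These two cells differ exactly on the non-singleton sides of $B$.

The block is determined by this pair of cells, the sequence of lengths of those sides, and the position of $x$ in the block. There are at most $(2n)^2$ pairs and fewer than $2n$ positions.

For real $u\ge1$, let $F(u)$ count the sequences of integers at least 2 with product at most $u$, including the empty sequence. Then $F(u)=1$ for $u<2$. For $u\ge2$, induction gives
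$$F(u)=1+\sum_{2\le i\le u}F(u/i)\le1+\Big(\frac{\pi^2}6-1\Big)u^2\le u^2 .$$
So there are at most $(2n)^2$ sequences of lengths. Enumerate all the choices and check each resulting block. ∎

**Lemma 7.** *Steps 2 and 3 of Algorithm 1 can be simulated exactly in expected polynomial time.*

*Proof.* Add unused random variables so that there are exactly $I$ noise variables and $I$ uniforms. Require these too to satisfy the conditions for regularity. The probability of regularity is then exactly $(1-\eta)^I(1-2\eta)^I\ge1-3\eta I$. First toss a coin with this probability.

In the irregular case, sample the variables one at a time from their conditional distribution, and run the direct implementation. This contributes $O(\eta I\cdot I^{c_0})=O(1)$ to the expected time.

In the regular case, the noise vanishes and the variables $V$ are independent and uniform on $[\eta,1-\eta]$. They can be drawn when needed. Inequality (7) holds at all times, and its right side is at most $tn$. So $m\le n$, and at most $n$ holes are inactive.

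Let $S$ be the projection on $\Omega$ of the items that lie in $H$ or are inactive. Then $|S|\le2n$. If $B\times[v]$ has positive score, fewer than half of its items are active holes. Consequently, more than half of $B$ lies in $S$.

By (6), all tests of other blocks reject and can be skipped. List the remaining blocks by Lemma 6. Keep those within $\rho$ of some $z\in Z$, where the distance from $z$ to $B$ is $|\{j:z_j\notin B_j\}|$. Run their tests in the prescribed order. After each acceptance, recompute the list and continue from the current position.

There are $T$ phases and at most $n$ acceptances, and only polynomially many counters are nonzero. Both steps therefore take polynomial time. ∎

*Proof of Theorem 1.* Section 5.4 gives privacy. Lemmas 2 and 7 give the running time.

With probability at least $1-\beta$, all Laplace variables in step 3 have magnitude at most $(t/\epsilon)\ln(t/\beta)$. In that case
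$$\|X-g\|_1\le E\le\min_s\|X-g_s\|_1+O\!\left(\frac{\Lambda^2}{\gamma^2\epsilon}\right).$$
Combining this with (3), (5) and Lemma 5 gives, with probability at least $1-3\beta$,
$$E+\frac m\epsilon\le(1+3\gamma)\,\mathrm{OPT}_k+O\!\left(\frac{k\Lambda^7}{\gamma^2\epsilon}\right).$$
The algorithm does not depend on $k$, so we may apply the analysis to the $k$ that minimizes the right side. Rescaling $\epsilon$, $\gamma$ and $\beta$ finishes the proof. ∎

## 6 Evaluation

Our evaluation is analytical. It compares Theorem 1 with recursive bisection, and then with the best that any private mechanism can achieve.

### 6.1 Comparison with Recursive Bisection

Hershberger, Suri and Tóth [9] construct, for arbitrarily large $k$, partitions of a three-dimensional box into $k$ boxes for which every refinement by recursive axis-parallel cuts has $\Omega(k^{4/3})$ parts.

**Proposition 1.** *For $d=3$ and $\epsilon=1$, there are tensors on which every partition obtained by recursive cuts costs $\Omega(n^{1/18})$ times the optimum of (1).*

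*Proof.* Replace the coordinates of the partition from [9] by their ranks, which gives a grid of side at most $2k$. Put $ik^2$ records in each cell of the $i$-th block. We may take $n=8k^6$, and the optimum is at most $k$.

A block that meets two of the original blocks has aggregation error at least $k^2$. A recursive partition without such a block is a refinement, so it has $\Omega(k^{4/3})$ blocks. In both cases the ratio is $\Omega(k^{1/3})$. ∎

This applies to HDPView and PrivTree for every choice of cutting and stopping rules.

### 6.2 Lower Bound

**Theorem 3.** *Let $\Omega=[N]^d$, let $1\le s<d$ with $sN\ge55$, and let $1\le u\le N^{d-s}$. Suppose $\epsilon\le N^{1-s}$ and $n\ge u\ln(sN)/\epsilon$. Every $\epsilon$-DP mechanism has expected $\ell_1$ error at least $u\ln(sN)/(32\epsilon)$ on some tensor with $\mathrm{OPT}_{3u+d}=0$.*

*Proof.* This is a packing argument. Take the lexicographically first $u$ settings of the first $d-s$ attributes. Each defines a copy of $[N]^s$, and the rest of the domain splits into at most $d$ blocks.

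In each copy, choose independently and uniformly one of the $sN$ slabs obtained by fixing one attribute. Give each cell of the slab the count $\lfloor\ln(sN)/(4\epsilon N^{s-1})\rfloor\ge1$. The resulting tensor has $\mathrm{OPT}_{3u+d}=0$. The number $W$ of records in a slab satisfies
$$\frac{\ln(sN)}{8\epsilon}\le W\le\frac{\ln(sN)}{4\epsilon}.$$

Fix the slabs in all copies but one. The $sN$ remaining alternatives have pairwise distances between $W$ and $2W$. So the events that the output is at distance less than $W/2$ from a given alternative, on this copy, are disjoint. Moreover, output probabilities under two alternatives differ by a factor of at most $e^{2W\epsilon}\le\sqrt{sN}$.

The correct event thus has average probability at most $1/\sqrt{sN}\le1/2$. Each copy contributes expected error at least $W/4$. Summing over the copies proves the theorem. ∎

For $u\ge d$, the ratio to the optimum of (1) is $\Omega(\log(sN))$. Taking $s=1$ gives $\Omega(\log N)$ for every $\epsilon\le1$. Taking $s=\lfloor d/2\rfloor$ gives $\Omega(\log M)$ for small $\epsilon$.

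The same argument with single cells in place of slabs has $N^s$ alternatives per copy. For $s=\lfloor d/2\rfloor$ and large enough $n$, it forces error $\Omega(ud\log N/\epsilon)$ on tensors with $u$ nonzero cells. A factor $d$ is therefore unavoidable if the benchmark does not count its empty blocks. Theorem 2 is where our analysis uses those blocks.

### 6.3 Matching the Bound in Exponential Time

Recall that a p-view [1] is a partition with a sum for each block, spread evenly over that block. Let $\mathrm{err}(h)$ be the largest error of a p-view $h$ over all range counting queries.

**Theorem 4.** *There are $\epsilon$-DP mechanisms with the following guarantees, each holding with probability at least $1-\beta$.*

*(a) The first outputs a partition $\hat\pi$ with Laplace-perturbed block sums. For every $k$ and every partition $\pi$ into $k$ blocks,*
$$\operatorname{cost}(\hat\pi)\le\mathrm{AE}(\pi)+O\big((k\ln(Mk)+\ln(1/\beta))/\epsilon\big).$$

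*(b) The second outputs a p-view $\hat h$ with $m$ blocks. For every $k$ and every $k$-block p-view $h$ with sums in $\{0,\dots,n\}$,*
$$\mathrm{err}(\hat h)+m/\epsilon\le\mathrm{err}(h)+O\big((k\ln(Mkn)+\ln(1/\beta))/\epsilon\big).$$

The proof is in Appendix A. Theorem 3 and part (a) show that the optimal worst-case ratio for (1) is $\Theta(\log M)$ against partitions with polynomially many blocks in $M$.

## 7 Conclusion

The segmentation objective of HDPView can be matched up to a polylogarithmic factor, under pure differential privacy and in expected polynomial time, for any number of attributes. The resulting view needs no workload, has controlled size, and certifies its own error.

The result has three limitations.

- The efficient algorithm outputs overlapping blocks. We obtain a true partition only in exponential time.
- Its exponents are large, and we make no claim about practical performance.
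- On data so sparse that no block is worth storing, the objective (1) is itself uninformative. Theorem 4(b) remains meaningful there, but it is not efficient.

## References

1. F. Kato, T. Takahashi, S. Takagi, Y. Cao, S. P. Liew, M. Yoshikawa. HDPView: Differentially private materialized view for exploring high dimensional relational data. PVLDB 15(9), 2022.
2. C. Li, M. Hay, G. Miklau, Y. Wang. A data- and workload-aware algorithm for range queries under differential privacy. PVLDB, 2014.
3. J. Zhang, X. Xiao, X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. SIGMOD 2016.
4. I. Diakonikolas, M. Hardt, L. Schmidt. Differentially private learning of structured discrete distributions. NeurIPS 2015.
5. V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS 2018.
6. S. Muthukrishnan, V. Poosala, T. Suel. On rectangular partitionings in two dimensions: Algorithms, complexity, and applications. ICDT 1999.
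7. N. Thaper, S. Guha, P. Indyk, N. Koudas. Dynamic multidimensional histograms. SIGMOD 2002.
8. I. Diakonikolas, J. Li, L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. COLT 2018.
9. J. Hershberger, S. Suri, C. D. Tóth. Binary space partitions of orthogonal subdivisions. SIAM J. Comput., 2005.
10. R. Aharoni, N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. J. Combin. Theory A, 1986.
11. B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633.
12. M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC 2013.
13. S. Chen, A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. STOC 2019.
14. N. Alon, J. Balogh, V. N. Potapov. Partitioning the hypercube into smaller hypercubes. arXiv:2401.00299.
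15. E. Ackerman, G. Barequet, R. Y. Pinter, D. Romik. The number of guillotine partitions in $d$ dimensions. Inform. Process. Lett., 2006.
16. P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. STOC 1998.
17. K. Nissim, U. Stemmer. Clustering algorithms for the centralized and local models. ALT 2018.
18. P. Indyk. Algorithms for dynamic geometric problems over data streams. STOC 2004.
19. N. E. Young. Randomized rounding without solving the linear program. SODA 1995.
20. A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
21. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
22. B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: Tight approximation ratios. NeurIPS 2020.
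23. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
24. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

## Appendix A: Proof of Theorem 4

**Lemma 8.** *Every set $S\subseteq\Omega$ has at most $(3Mk^3)^{k-1}$ partitions into $k$ blocks.*

*Proof.* Let $U(k)$ be the largest number of such partitions over all $S$. Fix $k_0$ and put $Q=3Mk_0^2$. We show by induction that $U(k)\le k!\,Q^{k-1}$ for $k\le k_0$. This suffices because $k!\le k^{k-1}$. The case $k=1$ is clear.

Given a partition with $k\ge2$, choose an attribute $j$ on which its blocks do not all have the same side. Group the blocks by their left endpoints $s_1<\dots<s_r$ in this attribute. Let the group sizes be $k_1,\dots,k_r$, and put
$$A=\frac{k!}{k_1!\cdots k_r!}.$$
Define $A'$ in the same way from the right endpoints. Reversing the attribute if necessary, assume $A'\le A$. At least one of the two numbers exceeds 1, so $r\ge2$.

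Order the blocks by group, and within a group lexicographically by cross-section. Label a block $i$ if it ends at $s_i-1$ for some $i\ge2$, and label it 0 otherwise.

The word of labels has at most $k^{r-1}$ possible vectors of letter frequencies. Each label class is a union of right-endpoint groups. So the number of words with the actual frequencies is at most $A'\le A$.

Record the following data:

- the attribute, its direction, and $s_2,\dots,s_r$, in at most $2M^{r-1}$ ways;
- the group sizes, in at most $k^{r-1}$ ways;
- the word of labels, in at most $k^{r-1}A$ ways.

We reconstruct the partition by sweeping attribute $j$, starting at $s_1$, which $S$ determines. At a position where no block starts, a current block continues exactly when its cross-section lies in the new slice of $S$. At position $s_i$, the labels tell us which blocks have just ended. The $k_i$ new cross-sections then partition a known region, which they can do in at most $U(k_i)$ ways.

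By induction, $A\prod_iU(k_i)\le k!\,Q^{k-r}$. Therefore
$$U(k)\le\sum_{r\ge2}2(Mk^2)^{r-1}k!\,Q^{k-r}\le k!\,Q^{k-1}\cdot2\sum_{r\ge2}3^{-(r-1)}=k!\,Q^{k-1}.\qquad∎$$

*Proof of Theorem 4.* For (a), the outcomes are partitions, and the loss is $\mathrm{AE}$, which has sensitivity at most 2 [1]. Assign an outcome $o$ with $k$ blocks the length $L(o)=k\ln(6Mk^3)$.

For (b), the outcomes are p-views with sums in $\{0,\dots,n\}$. The loss is $\mathrm{err}$, which has sensitivity 1. Here put $L(o)=k\ln(6Mk^3(n+1))$.

In both cases $L(o)\ge k$, and Lemma 8 gives $\sum_oe^{-L(o)}\le\sum_k2^{-k}\le1$.

Sample $\hat o$ with probability proportional to $\exp(-2L(o)-\epsilon\,\mathrm{loss}(o)/8)$. This is $\epsilon/2$-DP. Let $\omega=\min_o\{2L(o)+\epsilon\,\mathrm{loss}(o)/8\}$. The normalizing constant is at least $e^{-\omega}$. So an outcome with
$$L(o)+\epsilon\,\mathrm{loss}(o)/8>\omega+\ln(1/\beta)$$
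has probability at most $\beta e^{-L(o)}$. With probability at least $1-\beta$, no such outcome is chosen, and then
$$\mathrm{loss}(\hat o)+\frac{8L(\hat o)}\epsilon\le\min_o\left\{\mathrm{loss}(o)+\frac{16L(o)}\epsilon\right\}+\frac{8\ln(1/\beta)}\epsilon .$$
This gives both inequalities. In (a), the remaining budget $\epsilon/2$ is spent on the block sums. ∎
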